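# First-Order Sharp Bounds on the Shortfall Probability of Data-Driven Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direct data-driven portfolio of $n$ assets maximizes the worst return over $N$ past observations, after a selection rule has discarded $q$ of them, all of which fall below the resulting return level. For iid returns and a unique optimum, Calafiore (2013) bounded the expected out-of-sample shortfall probability of this portfolio, uniformly over distributions and selection rules. This paper determines the best such bound to first order. Under the same hypotheses, the worst case equals $q/N+\sqrt{2qL}/N$, up to an error of at most $K(\sqrt{qn}+n)/N$, where

$$L=\min\{(n-1)a,\ a+\lfloor (n-1)/2\rfloor b,\ \lfloor n/2\rfloor b\},\qquad a=\max\{0,\ln(q/n)\},\quad b=\ln(N/q).$$

The constant $K$ is absolute, and we do not compute it. The error is negligible relative to $\sqrt{2qL}/N$ when $q/n$ and $N/q$ both tend to infinity, uniformly in $n$. The first entry of $L$ is the one given by the classical sampling-and-discarding bound. For $n\ge3$, one of the other two is smaller as soon as $q>(n^2N)^{1/3}$. The matching lower bound uses long-only portfolios, bounded returns with a density, and a selection rule tailored to the distribution.

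*Key words:* Portfolio optimization, Scenario approach, Discarded constraints, Value-at-Risk, Upper bound theorem.

## 1 Preliminaries

Let $r(k)\in\mathbb R^n$ be the vector of returns of $n\ge2$ assets in period $k$. A portfolio is a vector $x$ with $\mathbf 1^\top x=1$, and its return is $r(k)^\top x$. We work in the model of [2].

**Assumption 1** *The returns $r(1),r(2),\dots$ are iid, with an arbitrary unknown distribution $\mathbb P$.*

**Assumption 2** *The admissible portfolios form a nonempty polytope $\mathcal X\subseteq\{x:\mathbf 1^\top x=1\}$.*

The method of [2] discards $q$ out of $N$ observations and maximizes the smallest remaining return. Its main result concerns the probability $V^*$ that a new return falls below the optimized level. For every selection rule [2, Lemma 2],

$$\mathbb E\{V^*\}\le\frac qN+\frac nN+\frac{\omega(n,q)}{2\sqrt N},\qquad \omega(n,q)=O\big(\sqrt{n\ln(q+n)}\big).\tag{1}$$

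We call $\mathbb E\{V^*\}-q/N$ the *excess*. The refinement in [2, Lemma 3] bounds it by a quantity with leading term $\sqrt{2qn\ln(q/n)}/N$ for large $q/n$.

Two general tools apply to arbitrary rules. The first is the sampling-and-discarding bound [1,5], from which (1) is derived. It uses the optimality of the portfolio but not the linearity of the constraints. The second is uniform convergence over halfspaces, which uses linearity but not optimality. The theorem of Li, Long and Srinivasan [11] gives an excess of order $\big(\sqrt{qn\ln(eN/q)}+n\ln(N/n)\big)/N$, with an unspecified multiplicative constant. Kontorovich and Larsen [10] showed that this order is attained by some halfspace. Their halfspace is not required to solve an optimization problem, so this does not give a lower bound for portfolios.

Sharper guarantees are known for special removal schemes, such as the cascade of [14] and the stable schemes of [3]. Bounds for optimal and sequential removal are given in [4]. These results do not cover all the rules to which (1) applies.

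Here we keep the hypotheses of (1) and find the leading term of the largest possible excess, including its constant. The order of magnitude of our upper bound already follows by taking the better of [5] and [11]. The contribution is the exact leading term, valid uniformly in $n$ when $q/n$ and $N/q$ are large, together with a matching construction. The answer has three regimes, and in one of them the proof needs optimality and linearity together.

## 2 The random allocation problem

### 2.1 Selection rules

Throughout, $1\le q\le N-n-1$. For a set $I\subset\{1,\dots,N\}$ of discarded indices, consider

$$\max_{x\in\mathcal X,\ \gamma}\ \gamma\qquad\text{subject to: } r(i)^\top x\ge\gamma,\quad i\notin I.\tag{2}$$

A *selection rule* maps the observations to a set $I$ such that, almost surely:

- (a) $|I|=q$;
- (b) the discarded observations do not depend on the order of the data;
- (c) the solution $(x^*,\gamma^*)$ of (2) satisfies $r(i)^\top x^*<\gamma^*$ for all $i\in I$.

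**Assumption 3** *The solution of (2) is almost surely unique.*

### 2.2 The worst-case shortfall probability

Let $V(x,\gamma)=\mathbb P\{r:r^\top x<\gamma\}$ and $V^*=V(x^*,\gamma^*)$.

**Definition 1** *$W(N,q,n)$ is the supremum of $\mathbb E\{V^*\}$ over all distributions, polytopes and selection rules satisfying Assumptions 1–3.*

Thus $W$ is the smallest function of $(N,q,n)$ that can stand on the right-hand side of (1).

## 3 Shortfall probability under an arbitrary selection rule

We start from the known tail bound. For a convex scenario program in $d$ variables whose solution violates the $q$ removed constraints, [5, Theorem 2.1] bounds the probability that the violation probability exceeds $z$ by $\binom{q+d-1}{q}\Pr\{\mathrm{Bin}(N,z)\le q+d-1\}$. See also [1, Theorem 4.1 and Corollary 4.2]. In [2, Lemma 1] this is applied to (2) with $d=n+1$. Eliminating one variable through the budget equation allows $d=n$.

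**Lemma 1 (Sampling-and-discarding bound [1,5])** *Under Assumptions 1–3, for every selection rule and $z\in(0,1)$,*

$$\mathbb P^N\{V^*>z\}\le\binom{q+n-1}{q}\sum_{j=0}^{q+n-1}\binom Njz^j(1-z)^{N-j}.$$

To state the new results, put $a=\max\{0,\ln(q/n)\}$, $b=\ln(N/q)$, and

$$L=\min\Big\{(n-1)a,\quad a+\Big\lfloor\frac{n-1}2\Big\rfloor b,\quad\Big\lfloor\frac n2\Big\rfloor b\Big\}.\tag{3}$$

The letters $K$ and $c$ denote positive absolute constants, whose values may change between occurrences.

**Theorem 1 (Upper bound)** *Let Assumptions 1–3 hold. For every selection rule and every $t\ge0$, with probability at least $1-e^{-t}$,*

$$V^*\le\frac qN+\frac{\sqrt{2q(L+t)}}N+K\,\frac{\sqrt{qn}+n+t}N.\tag{4}$$

*Consequently,*

$$\mathbb E\{V^*\}\le\frac qN+\frac{\sqrt{2qL}}N+K\,\frac{\sqrt{qn}+n}N.\tag{5}$$

The proof is in Appendices A.1 and A.2.

**Theorem 2 (Lower bound)** *Let $n\ge2$, $1\le q\le N-n-1$, and let $\mathcal X$ be the standard simplex. There exist a distribution $\mathbb P$ with a density supported in $(-1,1)^n$ and a selection rule, satisfying Assumptions 1–3, such that*

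$$\mathbb E\{V^*\}\ge\frac qN+\frac{\sqrt{2qL}}N-K\,\frac{\sqrt{qn}}N.\tag{6}$$

The proof is in Appendix A.3.

Together, the two theorems give

$$\Big|\,N\,W(N,q,n)-q-\sqrt{2qL}\,\Big|\le K(\sqrt{qn}+n).\tag{7}$$

Since $L\ge(n/3)\min\{a,b\}$, the ratio of $W-q/N$ to $\sqrt{2qL}/N$ tends to one whenever $q/n\to\infty$ and $N/q\to\infty$. The number of assets may vary along the sequence.

**Remark 1 (The three regimes)** For $q\ge n$, formula (3) reads as follows.

| Number of discards | $L$ for odd $n$ | $L$ for even $n$ |
|---|---|---|
| $q\le(n^2N)^{1/3}$ | $(n-1)\ln\frac qn$ | $(n-1)\ln\frac qn$ |
| $(n^2N)^{1/3}\le q\le(nN)^{1/2}$ | $\frac{n-1}2\ln\frac Nq$ | $\ln\frac qn+\frac{n-2}2\ln\frac Nq$ |
| $q\ge(nN)^{1/2}$ | $\frac{n-1}2\ln\frac Nq$ | $\frac n2\ln\frac Nq$ |

In the first row, Lemma 1 gives the correct leading term. Theorem 2 shows that this already happens at $N=q^3/n^2$, even in high dimension.

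In the last row only half of the assets count. This comes from the upper bound theorem for polytopes [12], which limits the number of essentially different halfspaces of small probability.

Inside the middle range, for even $n\ge4$, the value of $L$ is smaller than both of the other expressions. Here optimality forces one active observation into a fixed set of small probability, and conditioning on that observation removes a dimension.

The bounds can be inverted to find how many observations may be discarded.

**Corollary 1 (Admissible number of discards)** *Let $z\in(0,1)$ and $s=Nz\ge n$. Let $L_s$ be the value of (3) with $s$ in place of $q$. There is an absolute constant $K$ such that, for $1\le q\le N-n-1$:*

1. *If $q\le s-\sqrt{2sL_s}-K\sqrt{sn}$, then $W(N,q,n)\le z$.*
2. *If $q\ge s-\sqrt{2sL_s}+K\sqrt{sn}$, then $W(N,q,n)>z$.*

The proof is in Appendix A.4.

**Remark 2 (Scope)** The rule in Theorem 2 is designed for the distribution constructed there. It limits any guarantee that must hold for all rules, but a particular rule may do better. Also, since $K$ is not computed, we claim no numerical improvement over Lemma 1 at a given moderate sample size.

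## 4 Examples

### 4.1 A fixed fraction of discards

Let $\alpha=q/N$ and $N\ge n/\alpha^2$. Then (7) becomes

$$\left|\,W-\alpha-\sqrt{\frac{2\lfloor n/2\rfloor\,\alpha\ln(1/\alpha)}N}\,\right|\le K\sqrt{\frac{\alpha n}N}.$$

For fixed $\alpha$ and $n$, both (1) and Lemma 1 give an excess of order $\sqrt{\ln N/N}$. The expression above has no factor $\ln N$, and its leading constant is exact as $\alpha\to0$.

### 4.2 Polynomially many discards

Fix $n$, take $q=\lfloor N^\theta\rfloor$ with $0<\theta<1$, and let $N\to\infty$. The bounds on the excess then take the form $(1+o(1))\sqrt{2\chi q\ln N}/N$. The table gives $\chi$ for the two portfolio sizes studied in [2].

| $n$ | Bound | $\theta=0.25$ | $\theta=0.4$ | $\theta=0.7$ | $\theta=0.9$ |
|---|---|---|---|---|---|
| 3 | [2, Lemma 3] | 0.75 | 1.2 | 2.1 | 2.7 |
| 3 | Lemma 1 | 0.5 | 0.8 | 1.4 | 1.8 |
| 3 | Exact value, from (7) | 0.5 | 0.6 | 0.3 | 0.1 |
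| 6 | [2, Lemma 3] | 1.5 | 2.4 | 4.2 | 5.4 |
| 6 | Lemma 1 | 1.25 | 2.0 | 3.5 | 4.5 |
| 6 | Exact value, from (7) | 1.25 | 1.6 | 0.9 | 0.3 |

## 5 Conclusions

For iid returns and a unique optimum, the worst-case expected shortfall probability over all selection rules is $(q+\sqrt{2qL})/N$, up to an absolute multiple of $(\sqrt{qn}+n)/N$. Any further improvement that depends only on $(N,q,n)$ and keeps these hypotheses can affect only this remainder. Finding a remainder with small explicit constants remains open.

## A Appendix: proofs

We use the Chernoff bound $\Pr\{X\le\mathbb EX-v\}\le\exp(-v^2/(2\mathbb EX))$ for binomial $X$ and $v>0$. The number of sample points in a set $H$, counted with multiplicity, is written $\#(H)$.

### A.1 Halfspaces of small probability

Let $d\ge1$ and $h=\lfloor d/2\rfloor$. For each $r$, let $f_r$ be an affine function on $\mathbb R^d$ with coefficients measurable in $r$. Let $\mathcal H$ be the family of sets $\{r:f_r(u)<0\}$, $u\in\mathbb R^d$.

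Lemma 2 is the Clarkson–Shor bound [7]. Lemma 3 is a version of the shallow packing lemma [9,13], proved by Dudley's sampling argument [8]. We include proofs because we need constants that are uniform in $d$.

**Lemma 2** *Let $f_1,\dots,f_s$ be affine on $\mathbb R^d$, with $s\ge d$, and let $k>0$. The number of sets $\{i:f_i(u)<0\}$ with at most $k$ elements is at most*

$$2(2e)^d\binom sh(1+k/d)^{d-h}.$$

*Proof.* Choose one witness $u$ for each set. Add a small positive constant to every $f_i$, and then perturb the functions into general position. For small enough perturbations, each witness defines the same set and lies in an open cell of the arrangement.

The closure of such a cell has a vertex at which at most $k$ functions are negative, and each vertex touches $2^d$ cells. It is therefore enough to bound the number $F$ of these vertices.

The upper bound theorem [12] states that a $d$-polytope with at most $m$ facets has at most

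$$\binom{m-\lceil d/2\rceil}{h}+\binom{m-h-1}{\lceil d/2\rceil-1}$$

vertices. A pointed polyhedron defined by $v\ge d$ inequalities can be made bounded, without losing a vertex, by one more inequality. Hence it has at most $2\binom vh$ vertices.

Keep each inequality $f_i\ge0$ independently with probability $\theta=d/(k+d)$. Each of the $F$ vertices is a vertex of the resulting polyhedron with probability at least $\theta^d(1-\theta)^k\ge\theta^de^{-d}$. Taking expectations gives $F\theta^de^{-d}\le2\binom sh\theta^h$, which proves the claim. □

**Lemma 3** *Let $p,\delta\in(0,1]$. Suppose that $M$ members of $\mathcal H$ each have probability at most $p$, and that their pairwise symmetric differences have probability greater than $\delta p$. Then*

$$\ln M\le h\ln(1/p)+Kd\ln\frac{2+\ln(1/p)}\delta .$$

*Proof.* Put $\lambda=(\ln M)/d$. We may assume $\lambda\ge1$. Let $w=\lambda/\delta$, and draw $s=\lceil3dw/p\rceil\le4dw/p$ independent points.

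The probability that two of the sets have the same trace on these points is at most $\frac12M^2e^{-s\delta p}\le1/(2M)<1/2$. By Markov's inequality, each set contains more than $16dw$ points with probability at most $1/4$. So, with probability at least $1/2$, at least half of the sets contain at most $16dw$ points.

Some sample therefore has at least $M/2$ distinct traces of size at most $16dw$. Since $\binom sh\le(12ew/p)^h$, Lemma 2 gives $M\le(Kw)^dp^{-h}$, that is,

$$\lambda\le(h/d)\ln(1/p)+\ln(K\lambda/\delta).$$

Using $\ln\lambda\le\lambda/2$, we first obtain $\lambda\le\ln(1/p)+2\ln(K/\delta)$. Substituting this in the last logarithm proves the claim. □

We also need the theorem of [11]. There is an absolute constant $K_0$ with the following property. If a class has VC dimension at most $v$, if $\beta,\nu\in(0,1/2]$ and $\Lambda\ge1$, and if the sample size satisfies $m\ge K_0(v\ln(1/\nu)+\Lambda)/(\beta^2\nu)$, then with probability at least $1-e^{-\Lambda}$ every set $C$ in the class satisfies

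$$|\#(C)/m-\mathbb P(C)|\le\beta\big(\#(C)/m+\mathbb P(C)+\nu\big).$$

Given $\rho\in(0,1/2]$, put $U=v\ln(1/\rho)+\Lambda$. Choose $\nu=\max\{\rho,4K_0U/m\}$ and $\beta^2=K_0U/(m\nu)$. It follows that, with probability at least $1-e^{-\Lambda}$,

$$|\#(C)-m\mathbb P(C)|\le K\big(\sqrt{m\rho U}+U\big)\quad\text{whenever }\mathbb P(C)\le\rho.\tag{A.1}$$

If $\nu>1/2$, then $m<8K_0U$ and (A.1) is trivial.

**Lemma 4** *Let $p\in(0,1]$ and $\Lambda\ge d\max\{1,\frac14\ln(1/p)\}$. For an iid sample of size $m$, except with probability $2p^{-h}e^{-\Lambda}$, every $H\in\mathcal H$ with $\mathbb P(H)\le p$ satisfies*

$$m\mathbb P(H)-\#(H)\le\sqrt{2mp\Lambda}+K\big(\sqrt{mpd}+\Lambda\big).$$

*Proof.* Put $y=\Lambda/d\ge1$ and $\delta=1/(2y)$. Among the sets of probability at most $p$, take a maximal family separated as in Lemma 3. Since $\ln(1/p)\le4y$, its size is at most $p^{-h}\exp(K_1d\ln(2y))$, with $K_1$ absolute.

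By the Chernoff and union bounds, except with probability $p^{-h}e^{-\Lambda}$, all its members $H'$ satisfy

$$m\mathbb P(H')-\#(H')\le\sqrt{2mp\big(\Lambda+K_1d\ln(2y)\big)}\le\sqrt{2mp\Lambda}+K_1\sqrt{mpd}\,\frac{\ln(2y)}{\sqrt{2y}}.$$

The last fraction is at most one.

By maximality, every $H$ under consideration has such an $H'$ with $\mathbb P(H\triangle H')\le\rho:=\delta p$. The perturbation used in Lemma 2 shows that $\mathcal H$ has at most $\sum_{i\le d}\binom si\le(es/d)^d$ traces on $s\ge d$ points. Since $(10e)^2<2^{10}$, the class of differences of two members has VC dimension at most $v=10d$.

Apply (A.1) to this class. Here $U\le K\Lambda$, so the deviations on $H\setminus H'$ and on $H'\setminus H$ are at most

$$K\big(\sqrt{m\delta p\Lambda}+\Lambda\big)\le K\big(\sqrt{mpd}+\Lambda\big).$$

Adding the three deviations proves the lemma. □

### A.2 Proof of Theorem 1

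Put $\Gamma=\sqrt{qn}+n+t$. Note that $L\le na\le\sqrt{qn}$.

**Step 1: a first bound.** We have

$$\binom{q+n-1}{n-1}\le\big(e(1+2q/n)\big)^{n-1}\le e^{(n-1)a+3n}.$$

Let $w=(n-1)a+3n+t$ and $s=q+n+\sqrt{2(q+n)w}+2w$. Then $(s-q-n)^2\ge2sw$. Lemma 1 and the Chernoff bound show that, except with probability $e^{-t}$,

$$V^*\le p:=\min\{1,s/N\}.\tag{A.2}$$

Since $w\le3\Gamma$,

$$s\le q+\sqrt{2q((n-1)a+t)}+K\Gamma,\qquad\sqrt s\le\sqrt q+K\sqrt\Gamma.\tag{A.3}$$

This proves (4) if $L=(n-1)a$, and in particular if $b\ge2a$.

Assume from now on that $L<(n-1)a$. Then $b<2a$, so $a=\ln(q/n)$, and each entry of (3) is at least $nb/4$. Also $p\ge q/N$. Hence $\Lambda:=L+n+t$ satisfies the hypothesis of Lemma 4 for every $d\le n$. By (A.3),

$$\sqrt{2s\Lambda}+K(\sqrt{sn}+\Lambda)\le\sqrt{2q(L+t)}+K\Gamma.\tag{A.4}$$

**Step 2: the case $L=\lfloor n/2\rfloor b$.** Apply Lemma 4 to the functions $r^\top x-\gamma$ on the $n$-dimensional affine space $\{(x,\gamma):\mathbf 1^\top x=1\}$. The exceptional probability is at most $2e^{L-\Lambda}\le2e^{-t}$. The shortfall set of $(x^*,\gamma^*)$ contains exactly $q$ observations. So (A.2) and (A.4) give (4), except with probability $3e^{-t}$.

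**Step 3: the remaining case.** Now $n\ge4$ is even and $L=a+hb$, where $h=\lfloor(n-1)/2\rfloor\ge1$. We use the observation, familiar from Clarkson's algorithm [6], that any other point with at least the optimal objective value violates an active constraint.

Suppose first that $p<1$. The set $\{(x,\gamma):x\in\mathcal X,\ V(x,\gamma)\le p\}$ is nonempty. It is closed by Fatou's lemma, and $\gamma$ is bounded above on it because $\mathcal X$ is compact. Fix a maximizer $(x_0,\gamma_0)$ of $\gamma$ on this set, and let

$$A=\{r:r^\top x_0<\gamma_0\}.$$

The set $A$ is deterministic and $\mathbb P(A)\le p$.

On the event (A.2) we have $\gamma_0\ge\gamma^*$, and one of the following holds:

- (i) $(x^*,\gamma^*)=(x_0,\gamma_0)$;
- (ii) some observation satisfies $r(i)\in A$ and $r(i)^\top x^*=\gamma^*$.

Indeed, if both failed, a short step from $(x^*,\gamma^*)$ towards $(x_0,\gamma_0)$ would remain feasible for (2) without decreasing $\gamma$. This contradicts Assumption 3. If $p=1$, take $A=\mathbb R^n$. Then (ii) holds, since some observation is always active.

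In case (i), $\#(A)=q$ and $V^*=\mathbb P(A)$. By the Chernoff bound, $N\mathbb P(A)-\#(A)\le\sqrt{2s\Lambda}$, except with probability $e^{-\Lambda}\le e^{-t}$.

For case (ii), fix $i$ and condition on $r(i)$. Apply Lemma 4 to the other $N-1$ observations, with the functions $(r-r(i))^\top x$ on the $(n-1)$-dimensional space $\{x:\mathbf 1^\top x=1\}$. The probability that its conclusion fails for some $i$ with $r(i)\in A$ is at most

$$Np\cdot2p^{-h}e^{-\Lambda}\le2qe^{hb-\Lambda}=2ne^{L-\Lambda}\le2e^{-t}.$$

The first inequality uses $h\ge1$ and $p\ge q/N$.

Under (ii), the shortfall set of $(x^*,\gamma^*)$ belongs to this family and contains exactly $q$ of the other observations. Thus $(N-1)V^*-q$ is bounded by the left side of (A.4). This gives (4), except with total probability $4e^{-t}$.

**Step 4: conclusion.** Replace $t$ by $t+\ln4$ and enlarge $K$ to obtain the stated confidence. By (4), $V^*$ is stochastically dominated by the right side of (4) evaluated at a standard exponential variable $t$. Jensen's inequality gives (5). □

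### A.3 Proof of Theorem 2

We build a random linear program with a triangular structure, and then convert it into a portfolio problem. As in the halfspace lower bounds of [10,15], the variables are grouped into planar blocks, each offering many disjoint sets of constraints to violate. The added difficulty is that the chosen point must be optimal for the constraints it satisfies. To achieve this, the choice in each block is encoded by two digits, one of which is stored in the second coordinate of the preceding block.

Let $J=\lfloor n/2\rfloor$, $\mu=\min\{a,b\}$ and $\ell=\min\{2a,b\}$. Checking the cases $b\le a$, $a\le b\le2a$ and $b\ge2a$ gives

$$L=\sum_{i=1}^J\ell_i,\qquad\ell_i=\ell,\ \text{ except that }\ell_1=\mu\text{ for even }n.\tag{A.5}$$

In particular, $\mu\le\ell_i\le2\mu$ and $L\le n\mu$.

**Step 0: bounded $\mu$.** Take $\mathbb P$ uniform on $(0,\frac12)\times(-\frac12,0)^{n-1}$, and discard the $q$ observations with the smallest first coordinate. The optimum holds only the first asset, and

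$$\mathbb E\{V^*\}=\frac{q+1}{N+1}\ge\frac qN.\tag{A.6}$$

This proves (6) when $\mu$ is below any fixed absolute constant. We therefore assume that $\mu$ exceeds a sufficiently large one.

**Step 1: parameters.** Set

$$\varepsilon=\mu^{-1/2},\quad N'=(1-\varepsilon)N,\quad D=\lfloor\varepsilon e^{\ell/2}\rfloor,\quad B=D+1,\quad k_i=(1-4\varepsilon)q\,\ell_i/L.$$

Let $m_i=D^2$, except that $m_1=\lfloor\varepsilon^2e^\mu\rfloor$ for even $n$. Then

$$D\le\frac{\varepsilon q}n,\qquad m_i\le\frac{\varepsilon^2N}q,\qquad\frac q{2n}\le k_i\le\frac{6q}n,\qquad\ell_i-\ln\mu-2\le\ln m_i\le\ell_i.\tag{A.7}$$

For even $n$ we also have $m_1\le\varepsilon q/n$. Put

$$\lambda_i=\sqrt{2\ln m_i},\qquad G_i=(\lambda_i-2)\sqrt{k_i},\qquad G=\sum_iG_i.$$

By (A.7), $\lambda_i\ge\sqrt{2\ell_i}-K$. Moreover $\sum_i\sqrt{2\ell_ik_i}=\sqrt{2(1-4\varepsilon)qL}$, while $\varepsilon\sqrt L\le\sqrt n$ and $\sum_i\sqrt{k_i}\le\sqrt{qn}$. Hence

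$$G\ge\sqrt{2qL}-K\sqrt{qn},\qquad0\le G\le2q.\tag{A.8}$$

**Step 2: a distribution on constraints.** The variable $y\in\mathbb R^n$ is $(u_1,v_1,\dots,u_J,v_J)$ for even $n$, and $(v_0,u_1,v_1,\dots,u_J,v_J)$ for odd $n$. Its first $n-1$ coordinates are required to be nonnegative.

Block $i\ge1$ has labels $g=0,\dots,m_i$, with associated affine functions

$$\eta_{i,g}=v_i-B(2gu_i-g^2).$$

For odd $n$ there is also a block $0$, with the single label $0$ and $\eta_{0,0}=v_0$. The basic identity is

$$u_i=g,\quad v_i=Bg^2+d\quad\Longrightarrow\quad\eta_{i,g'}=d+B(g-g')^2.\tag{A.9}$$

Define a distribution $Q$ on constraints by the table below. A weight $w$ means probability $w/N'$.

| Type | Constraint | Range | Weight |
|---|---|---|---|
| main | $\eta_{i,g}\ge B$ | $i\ge1$, $g\ge1$ | $k_i$ each |
| depth | $\eta_{i,g}\ge d$ | $i<J$, all $g$, $d=0,\dots,D$ | 1 each |
| link | $u_{i+1}\ge j+D(D-\eta_{i,g})$ | $i<J$, all $g$, $j=1,\dots,D$ | 1 each |
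| start | $u_1\ge j$ | $n$ even, $j=1,\dots,m_1$ | 1 each |
| filler | $\eta_{J,g}\ge\xi$ | all $g$, $\xi$ uniform on $(0,1)$ | $3q$ per label |

By (A.7), the total weight is at most $5\varepsilon^2N+6q\le N'$. Put the remaining probability on the constraint $v_J\ge-1$.

Draw an infinite iid sequence from $Q$ and an independent $T\sim\mathrm{Poisson}(N')$. Let $S$ consist of the first $N$ terms, and $\Pi$ of the first $T$. In $\Pi$, the counts of disjoint sets of constraints are independent Poisson variables, with means equal to their weights.

**Step 3: choosing a point.** For odd $n$, set $g_0=0$. We choose labels $g_1,\dots,g_J$ in turn, using only $\Pi$. At stage $i$, make the following definitions for labels $g\ge1$ of block $i$.

- The label is *good* if its main constraint occurs at most $k_i-G_i$ times and, when $i<J$, its depth constraint with $d=0$ occurs.
- Write $g=j+D(D-d)$ with $j,d\in\{1,\dots,D\}$. The label is *reachable* if depth constraint $d$ and link constraint $j$, both of label $g_{i-1}$ in block $i-1$, occur. For even $n$ and $i=1$, it is instead called reachable if start constraint $g$ occurs.

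If some label is good and reachable, let $g_i$ be the smallest one, and let $d$ be its digit. Otherwise the stage *fails*, and we take $g_i=0$ and $d=0$. In both cases set

$$u_i=g_i,\qquad v_{i-1}=Bg_{i-1}^2+d,$$

omitting the second assignment when $n$ is even and $i=1$.

Finally, set $v_J=Bg_J^2+1-\tau$ for a parameter $\tau\in[0,1]$. Call the resulting point $y(\tau)$, and let $H_\tau$ be the set of constraints it violates.

Each of the first $n-1$ coordinates is *pinned*: some lower bound on it, affine in the earlier coordinates, is active and is either a member of $\Pi$ or a nonnegativity constraint. After a successful stage, these bounds are the constraints that make $g_i$ reachable. After a failed stage, $u_i\ge0$ is active. In that case $v_{i-1}$ is pinned by its depth constraint with $d=0$ if $g_{i-1}\ne0$, and by $v_{i-1}\ge0$ otherwise.

By (A.9), $\eta_{i,g}\ge B$ for $g\ne g_i$. So all constraints of such labels are satisfied; for link constraints, the right side is at most $j-D\le0$. Thus $H_0$ consists of:

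- the main constraints of the nonzero labels $g_i$;
- a terminal segment of each of at most $2J$ lists, namely the depth constraints with $d\ge1$ and the link constraints of the chosen labels, and the start constraints.

Each list has at most $\varepsilon q/n$ entries. The set $H_\tau$ adds the fillers of label $g_J$ with $\xi>1-\tau$. Therefore

$$N'Q(H_0)\le(1-3\varepsilon)q,\qquad N'Q(H_\tau)=N'Q(H_0)+3q\tau.\tag{A.10}$$

**Step 4: the Poisson count of $H_0$.** Let $X\sim\mathrm{Poisson}(k)$, and let $j=k(1-\zeta)$ be a positive integer with $\zeta\ge0$. Stirling's formula and the inequality $(1-\zeta)\ln(1-\zeta)+\zeta\le(\zeta^2+\zeta^3)/2$ give

$$\Pr\{X=j\}\ge ck^{-1/2}\exp\big(-k(\zeta^2+\zeta^3)/2\big).$$

We have $\lambda_i^3\le\sqrt{k_i}$, because $\lambda_i^2\le4a$, $k_i\ge e^a/2$, and $a$ is large. Sum the estimate over the integers between $k_i-(\lambda_i-1)\sqrt{k_i}$ and $k_i-G_i$. This shows that each label is good with probability at least

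$$ce^{-(\lambda_i-1)^2/2}\ge ce^{\lambda_i}/m_i.$$

None of the counts examined at stage $i$ was examined earlier. Given the past, labels are therefore good independently of each other and of reachability. A constraint of weight one occurs with probability $1-1/e>1/2$. So at least $m_i/4$ labels are reachable, except with probability $2e^{-c\sqrt{m_i}}$. Consequently,

$$\Pr\{\text{stage }i\text{ fails}\}\le2e^{-c\sqrt{m_i}}+\exp(-ce^{\lambda_i})\le K/\lambda_i^2.\tag{A.11}$$

For each list in Step 3, consider the largest absolute difference between count and weight over its terminal segments. The counts in the list are independent of the choice of its label. By Doob's inequality, this maximum has $L^2$ norm at most $2\sqrt{q/n}$.

Let $\Xi_1$ be the sum of these maxima plus $\sum_iG_i\mathbf 1\{\text{stage }i\text{ fails}\}$. By (A.7), (A.11) and the triangle inequality in $L^2$,

$$\#_\Pi(H_0)\le N'Q(H_0)-G+\Xi_1,\qquad\|\Xi_1\|_2\le K\sqrt{qn}.\tag{A.12}$$

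**Step 5: exactly $q$ violations among $N$ constraints.** On $\{T\le N\}$ define

$$\Xi_2=\sup_\tau\big|\#_\Pi(H_\tau\setminus H_0)-3q\tau\big|+\sup_\tau\big|\#_{S\setminus\Pi}(H_\tau)-(N-T)Q(H_\tau)\big|+|T-N'|\frac{4q}{N'},$$

and put $\Xi_2=0$ otherwise. Each of the three terms has second moment at most $Kq$:

- For the first, use Doob's inequality, noting that the fillers were not examined in Step 3.
- For the second, condition on $\Pi$. The sets $H_\tau$ increase and have probability at most $4q/N'\le1/2$. The centered count divided by $1-Q(H_\tau)$ is a martingale in $\tau$, so Doob's inequality applies again.
- For the third, use $\operatorname{Var}T=N'$.

Let $\Xi=\Xi_1+\Xi_2$. Then $\|\Xi\|_2\le K\sqrt{qn}$, and on $\{T\le N\}$,

$$\#_S(H_\tau)\le NQ(H_\tau)-G+\Xi\qquad\text{for all }\tau.\tag{A.13}$$

Let $\mathcal E=\{T\le N,\ \Xi\le\varepsilon q\}$. By Chebyshev's inequality and $\mu\le\sqrt{q/n}$,

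$$\Pr(\mathcal E^c)\le\frac1{\varepsilon^2N}+\frac{Kn}{\varepsilon^2q}\le K\sqrt{n/q}.$$

On $\mathcal E$, (A.10) gives $NQ(H_0)\le(1-2\varepsilon)q$, so $\#_S(H_0)\le q$ by (A.13). Also, $S$ contains at least $3q-\Xi\ge q+1$ fillers of label $g_J$, and their values $\xi$ are almost surely distinct. Hence there is a $\tau^*$ at which exactly $q$ members of $S$ are violated and one filler in $S$ is active.

Put $y^*=y(\tau^*)$. By (A.13), $NQ(H_{\tau^*})\ge q+G-\Xi$. With (A.8), this gives

$$\mathbb E\{\mathbf 1_{\mathcal E}\,NQ(H_{\tau^*})\}\ge(q+G)\Pr(\mathcal E)-\mathbb E\,\Xi\ge q+\sqrt{2qL}-K\sqrt{qn}.\tag{A.14}$$

**Step 6: optimality of $y^*$.** On $\mathcal E$, all $n$ coordinates of $y^*$ are pinned. The pinning constraints have the form $y_i-\sum_{l<i}A_{il}y_l\ge\text{const}$, where $|A_{il}|\le\bar A$ for some deterministic $\bar A\ge1$.

Let $\kappa=1/(4\bar A)$ and $F(y)=\sum_i\kappa^iy_i$. Define multipliers backwards by

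$$\nu_l=\kappa^l+\sum_{i>l}A_{il}\nu_i.$$

Induction gives $\kappa^l/2\le\nu_l\le3\kappa^l/2$. The difference $F(y)-F(y^*)$ is the sum of the slacks of the pinning constraints, weighted by these positive multipliers. So $y^*$ is the unique minimizer of $F$ subject to nonnegativity of the first $n-1$ coordinates and to the $N-q$ members of $S$ that it satisfies.

**Step 7: conversion to returns.** Choose a deterministic $M$ larger than every possible value of $\sum_{i<n}y_i^*$. Change variables by

$$x_i=y_i/M\quad(i<n),\qquad x_n=1-\sum_{i<n}x_i,\qquad\gamma=-F(y).$$

The simplex corresponds to the conditions $y_i\ge0$ for $i<n$ and $\sum_{i<n}y_i\le M$.

Write each sampled constraint as $f(y)\ge0$, where the coefficient of $y_n$ is $0$ or $1$. For $\sigma>0$, replace $f$ by

$$f^\sigma(y)=f(y)+\sigma\Big(y_n+w_0+\sum_{i<n}w_iy_i\Big).$$

Here $w$ is uniform on $[0,1]^n$, drawn independently for each constraint and shared by all $\sigma$.

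The coefficient of $y_n$ is now positive. So $f^\sigma$ is a positive multiple of $r^\top x-\gamma$ for a unique $r\in\mathbb R^n$. Given $f$, the map $w\mapsto r$ is affine and invertible. Thus the law $\mathbb P_\sigma$ of $r$ has a density and bounded support. Multiplying all returns by a small positive constant places the support in $(-1,1)^n$ and changes no shortfall probability.

Call a set $I$ of size $q$ *admissible* if it satisfies (c). Since $\mathbb P_\sigma$ has a density, almost surely every program (2) with at least one retained observation is nondegenerate, with unique primal and dual solutions.

An admissible set then exists. To see this, take a set $I$ of size $q$ with the largest optimal value. If one of its members were satisfied, we could reinstate it without changing the value. Removing a constraint with a positive multiplier would then strictly increase the value, by uniqueness of the dual solution. This contradicts the choice of $I$.

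Our selection rule takes the admissible set whose solution has the largest shortfall probability under $\mathbb P_\sigma$. Ties are broken lexicographically in $(x,\gamma)$. Properties (a)–(c) and Assumptions 1–3 hold. Denote the resulting shortfall probability by $V^*_\sigma$.

Let $\sigma\to0$ along a sequence. On $\mathcal E$, discard the $q$ indices violated by $y^*$, and let $y^\sigma$ solve the perturbed program. The point $y^*$ is feasible for it, since $y^*\ge0$. Hence $F(y^\sigma)\le F(y^*)$.

The points $y^\sigma$ are bounded. Their first $n-1$ coordinates lie in a simplex, and the last is bounded above by the objective and below by a retained filler. By Step 6, every limit point equals $y^*$, so $y^\sigma\to y^*$.

Strict violations persist under small perturbations. The discarded set is therefore admissible for small $\sigma$, and Fatou's lemma gives $\liminf V^*_\sigma\ge Q(H_{\tau^*})$ almost surely on $\mathcal E$. A second application of Fatou's lemma, with (A.14), gives

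$$\liminf_{\sigma\to0}N\,\mathbb E\{V_\sigma^*\}\ge q+\sqrt{2qL}-K\sqrt{qn}.$$

A sufficiently small $\sigma$ proves (6), after increasing $K$ by one. □

### A.4 Proof of Corollary 1

By (A.5), $L$ is $n$-Lipschitz as a function of $\ln q$. For $q\le s$ this gives $q|L-L_s|\le nq\ln(s/q)\le ns$, and so

$$\big|\sqrt{2qL}-\sqrt{2qL_s}\big|\le\sqrt{2ns}.\tag{A.15}$$

Part 1 follows from (5), (A.15) and $n\le\sqrt{sn}$.

For part 2, the case $q>s$ follows from (A.6). If $q\le s$, the hypothesis gives $s-q\le\sqrt{2sL_s}$. Since $L_s\le\sqrt{sn}$,

$$\sqrt{2qL_s}\ge\frac qs\sqrt{2sL_s}\ge\sqrt{2sL_s}-2L_s\ge\sqrt{2sL_s}-2\sqrt{sn}.$$

Combining this with (6) and (A.15) gives $NW>s$, provided that the constant in the corollary is large enough. □
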